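# Limit theorems for sequential MCMC methods with local ancestor moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential Markov chain Monte Carlo (MCMC) method produces its particles as the successive states of a Markov chain, so particles with neighbouring indices tend to be close. It is then natural to let the next chain change its ancestor by moving the ancestor index a short distance, and some implementations do so. We determine the accuracy of the resulting algorithms. If the index moves by at most a fixed number $b$ of places per iteration, the error at time $n$ with $N$ particles is of order $N^{-2^{-n}}$. Its limit law is a Gaussian scale mixture governed by the local time of an iterated Brownian motion. If the model forgets its past at rate $\rho$, then for every $1\le b\le\sqrt N$ the error is bounded, uniformly in time, by a multiple of $b^{-1}\{1+\log(N/b^2)\}^{-\log_2(1/\rho)}$, and this bound is attained. A window of order $\sqrt N$ is therefore sufficient, and in general necessary, for the usual Monte Carlo rate.

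## 1 Introduction

Sequential MCMC methods, or MCMC particle filters (MCMC-PFs), go back to Berzuini et al. (1997). At each time step they run one Markov chain. Its state consists of an ancestor, chosen among the $N$ previous particles, and a new coordinate. Martin et al. (2013) obtained error bounds of order $N^{-1/2}$ for such methods. Finke, Doucet and Johansen (2020) proved a central limit theorem and bounds of the same order which are uniform in time. These results rest on mixing conditions that are uniform in $N$, and they treat the previous particles as an unordered set.

The particles of an MCMC-PF do have an order, however, because they form a trajectory. This suggests a remedy for a practical difficulty. When the transition density is concentrated, an ancestor proposed at random is rarely compatible with the current state. An ancestor proposed one step along the previous trajectory is much more likely to be accepted, and finding it requires no sorting or search. A nearest-neighbour update of the ancestor index is used for data assimilation by Ruzayqat et al. (2024) and by Ruzayqat and Knio (2024, Algorithm 2). The existing theory does not cover it. We ask how accurate an MCMC-PF is when each chain walks along the trajectory of its predecessor.

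Such algorithms turn out to be consistent, but every time step takes a square root of the effective sample size. In $N$ iterations the time-$n$ chain visits about $N^{1/2}$ consecutive ancestors, these descend from about $N^{1/4}$ consecutive particles, and so on. Proposition 2 gives the resulting non-Gaussian limit theorem, under conditions which hold in the linear Gaussian example of Finke et al. (2020). Propositions 1 and 3 give the exact worst-case order of the time-uniform error as a function of the window $b$. It is a negative power of $\log N$ for fixed $b$, and it is $N^{-1/2}$ for $b$ of order $\sqrt N$.

At time 2, our limit law is that of the random walk in random scenery of Kesten and Spitzer (1979). Dependent sceneries were treated by Wang (2003), and recursive constructions by Jung and Markowsky (2013) and Guillotin-Plantard et al. (2025). In those models the walk is independent of the scenery. Here the scenery also determines the transition probabilities of the walk, and it is itself the output of the preceding walk. Multiply iterated Brownian motions were studied by Curien and Konstantopoulos (2014). Heine and Whiteley (2017) showed that local interaction can damage the long-time behaviour of a conventional particle filter, in a setting where the rate at each fixed time remains $N^{-1/2}$.

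## 2 MCMC-PFs with local ancestor moves

### 2.1 Notation

We write $\mathcal B(H)$ for the bounded measurable functions on a space $H$, $\|f\|$ for the supremum norm, and $\operatorname{osc}(f):=\sup f-\inf f$. An interval is a set of consecutive integers. The letter $C$ denotes a finite constant which may change from line to line.

### 2.2 Path-space Feynman–Kac model

We use the model of Finke et al. (2020). Let $E$ be a standard Borel space and $\mathbf E_n:=E^n$. We are given a law $\eta_1$ on $E$, Markov kernels $M_n$ from $\mathbf E_{n-1}$ to $E$, and potentials $G_n\colon\mathbf E_n\to(0,1]$. For $f\in\mathcal B(\mathbf E_n)$ put
$$
Q_nf(a):=G_{n-1}(a)\int M_n(a,\mathrm dx)f(a,x),\qquad Q_{p,n}:=Q_{p+1}\cdots Q_n,\qquad Q_{n,n}:=\mathrm{Id}.
$$
The targets are $\gamma_n:=\eta_1Q_{1,n}$ and $\eta_n:=\gamma_n/\gamma_n(1)$. We also use
$$
\bar Q_{p,n}f:=\frac{Q_{p,n}f}{\eta_pQ_{p,n}1},\qquad P_{p,n}f:=\frac{Q_{p,n}f}{Q_{p,n}1}.
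$$
A function on $\mathbf E_p$ is regarded as a function on $\mathbf E_n$, $n\ge p$, through the first $p$ coordinates.

### 2.3 Local MCMC-PF algorithm

Let $K_1$ be an $\eta_1$-reversible Markov kernel. For $n>1$, let $T_n(a,a';x,\mathrm dx')$ be a sub-Markov kernel on $E$ which depends measurably on two ancestors $a,a'\in\mathbf E_{n-1}$ and satisfies the detailed balance condition
$$
\Gamma_n(a,a';\mathrm dx,\mathrm dx'):=G_{n-1}(a)M_n(a,\mathrm dx)T_n(a,a';x,\mathrm dx')=\Gamma_n(a',a;\mathrm dx',\mathrm dx).\tag{1}
$$
Denote the total mass of this measure by $c_n(a,a')$.

Fix $q\in(0,1/2)$ and a window $b\in\mathbb N$. Let $\varpi(0):=1-2q$ and $\varpi(s):=q/b$ for $1\le|s|\le b$, with $\varpi(s):=0$ otherwise. Given ancestors $\mathbf a=(a^j)_{j\in I}$ indexed by an interval $I$, define a Markov kernel $K_n^{\mathbf a}$ on $I\times E$ as follows. From $(j,x)$, draw $s\sim\varpi$. If $j+s\in I$, move to $(j+s,x')$ according to $T_n(a^j,a^{j+s};x,\mathrm dx')$. With the remaining probability, stay at $(j,x)$. By (1), this kernel is reversible with respect to
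$$
\nu^{\mathbf a}(j,\mathrm dx):=G_{n-1}(a^j)M_n(a^j,\mathrm dx).
$$

For the initialisation, fix a burn-in length $N_0\ge0$, bounded positive functions $F_n$ on $\mathbf E_n$, a law $M_1'\ll\eta_1$, and Markov kernels with $M_n'(a,\cdot)\ll M_n(a,\cdot)$.

> **Algorithm 1 (local MCMC-PF).**
>
> At time 1, run a $K_1$-chain from $M_1'$. Discard $N_0$ states and call the next $N$ states $\xi_1^1,\dots,\xi_1^N$.
>
> At time $n>1$, with $\mathbf a=(\xi_{n-1}^j)_{1\le j\le N}$:
>
> 1. Draw $j$ with probability proportional to $F_{n-1}(a^j)$, and draw $x\sim M_n'(a^j,\cdot)$.
> 2. Run a $K_n^{\mathbf a}$-chain from $(j,x)$. Discard $N_0$ states and call the next $N$ states $(J_n^i,Y_n^i)$, $1\le i\le N$.
> 3. Set $\xi_n^i:=(a^{J_n^i},Y_n^i)$.

The estimators are
$$
\eta_n^N:=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},\qquad \gamma_n^N(f):=\eta_n^N(f)\prod_{p<n}\eta_p^N(G_p).
$$
The chains are *initialised from stationarity* if $M_1'=\eta_1$, $M_n'=M_n$ and $F_n=G_n$.

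The invariant distributions are those of the generic MCMC-PF of Finke et al. (2020). The only new feature is that the kernel uses the order of the previous particles.

**Example 1 (random-walk Metropolis).** Suppose that $E=\mathbb R^d$ and $G_{n-1}(a)M_n(a,\mathrm dx)=w_n(a,x)\,\mathrm dx$. For a symmetric proposal kernel $R$, condition (1) holds with
$$
T_n(a,a';x,\mathrm dx')=R(x,\mathrm dx')\min\{1,w_n(a',x')/w_n(a,x)\}.
$$
For the fully-adapted flow of a state-space model, $w_n$ is the product of the transition and observation densities. The case $b=1$ is the nearest-neighbour update mentioned in the introduction, up to the treatment of the indices $1$ and $N$.

### 2.4 Stationary version

The limit theorem involves a version of the algorithm with particles $X_n=(X_n^i)_{i\in\mathbb Z}$, whose law we denote by $\mathbf P_n$. Let $X_1$ be the stationary $K_1$-chain. For $n>1$, draw $\mathbf a=(a^j)_{j\in\mathbb Z}$ from
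$$
\frac{G_{n-1}(a^0)}{\eta_{n-1}(G_{n-1})}\,\mathbf P_{n-1}(\mathrm d\mathbf a),\tag{2}
$$
set $J^0:=0$, and draw $Y^0\sim M_n(a^0,\cdot)$. Run two conditionally independent $K_n^{\mathbf a}$-chains from $(J^0,Y^0)$ to obtain $(J^i,Y^i)$ for $i>0$ and for $i<0$. Put $X_n^i:=(a^{J^i},Y^i)$. Lemma 4 below shows that $X_n$ is stationary with marginal $\eta_n$.

## 3 Main Results

### 3.1 Assumptions

The first assumption asks for a spectral gap when the ancestor is held fixed. The second asks that moves between consecutive ancestors are not too hard on average.

**(A1)** There are $\varepsilon_n\in(0,1]$ such that, for all $u\in\mathcal B(E)$, $n>1$ and $a\in\mathbf E_{n-1}$,
$$
\int\eta_1(\mathrm dx)K_1(x,\mathrm dx')[u(x')-u(x)]^2\ge\varepsilon_1\operatorname{var}_{\eta_1}(u),
$$
$$
\int M_n(a,\mathrm dx)T_n(a,a;x,\mathrm dx')[u(x')-u(x)]^2\ge\varepsilon_n\operatorname{var}_{M_n(a,\cdot)}(u).
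$$

**(A2)** For all $n>1$, $\mathbb E[1/c_n(X_{n-1}^0,X_{n-1}^1)]<\infty$.

For non-asymptotic bounds we replace A2 by uniform conditions. Let $\mathcal B_1^\star(\mathbf E_n)$ consist of the functions with $\|f\|\le1$ which depend on the last coordinate only.

**(B1)** The chains are initialised from stationarity. There is $\varepsilon>0$ such that, for all $n$, we have $\varepsilon_n\ge\varepsilon$, $G_n\ge\varepsilon$ and, almost surely, $c_{n+1}(\xi_n^j,\xi_n^{j'})\ge\varepsilon$ whenever $1\le|j-j'|\le b$.

**(B2)** Each $G_n$ belongs to $\mathcal B_1^\star(\mathbf E_n)$. There are $\Lambda<\infty$ and $\rho\in(0,1)$ such that $\operatorname{osc}(P_{p,n}f)\le\Lambda\rho^{n-p}$ for all $p\le n$ and $f\in\mathcal B_1^\star(\mathbf E_n)$.

The last inequality is the usual exponential forgetting property (Del Moral, 2004, Chapter 4).

### 3.2 Error bounds

For $r\in\mathbb N$ and $m>0$ define
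$$
\varphi_r(m):=b^{-1}(m/b^2)^{-2^{-r}}.
$$
Thus $\varphi_1(m)=m^{-1/2}$ and $\varphi_{r+1}(m)=\varphi_r(b\sqrt m)$. All three propositions are proved in Appendix B.

**Proposition 1 (error bounds).** *Assume A1 and B1, and let $1\le b\le\sqrt N$.*

1. *For every $n$ there is $C_n$, depending only on $(n,\varepsilon,q)$, such that for all $f\in\mathcal B(\mathbf E_n)$,*
$$
\mathbb E\big[|[\eta_n^N-\eta_n](f)|^2\big]^{1/2}\le C_n\|f\|\,\varphi_n(N).
$$
2. *If B2 also holds, there is $C$, depending only on $(\varepsilon,q,\Lambda,\rho)$, such that for all $n\ge1$ and $f\in\mathcal B_1^\star(\mathbf E_n)$,*
$$
\mathbb E\big|[\eta_n^N-\eta_n](f)\big|\le\frac{C}{b\,\{1+\log(N/b^2)\}^{\vartheta}},\qquad\vartheta:=\log_2(1/\rho).\tag{3}
$$

### 3.3 Limit theorem

Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions. For $n\ge2$, let $\ell_n$ be the occupation density of $B_2\circ\dots\circ B_n$ over the time interval $[0,1]$. It is bounded and compactly supported (Appendix B.3). Put $V_n:=\int\ell_n(y)^2\,\mathrm dy$, and let $Z$ be a standard normal variable independent of $V_n$. Finally, let
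$$
\sigma^2(h):=\operatorname{var}_{\eta_1}(h)+2\sum_{i\ge1}\operatorname{cov}_{\eta_1}(h,K_1^ih)
$$
be the asymptotic variance of the time-1 chain.

**Proposition 2 (limit theorem).** *Fix $b$ and assume A1 and A2. In the stationary version at each time $p\ge2$, $J^m/\sqrt m\to_{\mathrm d}\mathrm N(0,D_p)$ for some $D_p\in(0,\infty)$. Put*
$$
\psi_n(N):=N^{2^{1-n}}\prod_{p=2}^nD_p^{\,2^{1-p}}.
$$
*Then, for any $n\ge2$ and $f\in\mathcal B(\mathbf E_n)$, writing $\bar f:=f-\eta_n(f)$, Algorithm 1 satisfies*
$$
\sqrt{\psi_n(N)}\,[\eta_n^N-\eta_n](f)\to_{\mathrm d}\sigma(\bar Q_{1,n}\bar f)\,\sqrt{V_n}\,Z\qquad(N\to\infty).\tag{4}
$$
*The same limit holds for $\sqrt{\psi_n(N)}\,[\gamma_n^N-\gamma_n](f)/\gamma_n(1)$.*

Taking $f=G_n$ in the last statement covers the estimate $\gamma_{n+1}^N(1)$ of the normalising constant.

The limit is not Gaussian unless it vanishes. Indeed, by the Cauchy–Schwarz inequality, $V_n$ is at least the reciprocal of the length of the range of $B_2\circ\dots\circ B_n$ over $[0,1]$. Hence $V_n$ is unbounded and, in particular, not constant.

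## 4 Comparison with standard MCMC-PFs

### 4.1 Locality–accuracy trade-off

In the central limit theorem of Finke et al. (2020), each time step adds a term to the asymptotic variance. In (4), only the time-1 term survives. The later steps act on the normalisation instead, and their kernels enter only through the diffusion constants $D_p$. Better tuning of those kernels cannot change the exponent of $N$.

If $\sigma(\bar Q_{1,n}\bar f_n)>0$ for infinitely many $n$ and some $f_n\in\mathcal B_1^\star(\mathbf E_n)$, then (4) rules out any time-uniform bound which decays as a power of $N$. The next result shows that (3) has the correct order in both $N$ and $b$, even when every admissible proposal is accepted.

**Proposition 3 (sharpness).** *Let $E=\{-1,1\}$, let $\eta_1$ be uniform, and let $G_n\equiv1$. Take*
$$
M_n(x_{1:n-1},\cdot)=\rho\,\delta_{x_{n-1}}+(1-\rho)\eta_1,\qquad K_1(x,\cdot)=\eta_1,\qquad T_n(a,a';x,\cdot)=M_n(a',\cdot),
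$$
*and initialise from stationarity. Then A1, B1 and B2 hold. For $f_n(x_{1:n}):=x_n$ there is $c>0$, depending only on $\rho$, such that for all $n$ and $1\le b\le\sqrt N$,*
$$
\mathbb E\big|[\eta_n^N-\eta_n](f_n)\big|\ge c\max_{1\le r\le n}\rho^r\varphi_r(N).
$$
*In particular, the reverse of (3) holds, with another positive constant, for every $n\ge\log_2\{2+\log(N/b^2)\}$.*

For $b$ of order $\sqrt N$, (3) recovers the time-uniform rate $N^{-1/2}$, although the index needs the whole run to travel a distance of order $N$. But B1 then requires moves between ancestors which are $\sqrt N$ iterations apart, and such moves are what a local update is meant to avoid.

### 4.2 Linear Gaussian illustration

Consider the linear Gaussian model of Finke et al. (2020) with the fully-adapted flow, so that $\eta_n$ is the filter. Write $\phi$ for the standard normal density on $\mathbb R^d$, $y_n$ for the observations, and $u$ for the last coordinate of $a$. Then $\eta_1(\mathrm dx)\propto\phi(x)\phi(x-y_1)\,\mathrm dx$ and
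$$
w_n(a,x)=\phi(x-u/2)\,\phi(x-y_n),
$$
$$
G_{n-1}(a)\propto e^{-|y_n-u/2|^2/4},\qquad M_n(a,\cdot)=\mathrm N(u/4+y_n/2,\,I/2).
$$
Use Gaussian random-walk proposals, both in $K_1$ and in Example 1.

Random-walk Metropolis on a Gaussian target is geometrically ergodic (Roberts and Tweedie, 1996), so it has a spectral gap (Roberts and Rosenthal, 1997). The laws $M_n(a,\cdot)$ are translates of one another, and A1 follows.

Two Gaussian densities with covariance $I/2$ and means at distance $t$ have overlap at least $\frac12e^{-t^2/2}$. Restricting to proposal increments of length at most one, and writing $s:=\max(|u|,|u'|)$, we obtain
$$
\frac1{c_n(a,a')}\le\frac{C\,e^{|u-u'|^2/16}}{\min\{G_{n-1}(a),G_{n-1}(a')\}}\le C\,e^{5s^2/16+Cs}.
$$
Under $\eta_{n-1}$, the vector $u$ is Gaussian with covariance smaller than $I$. Since $5/16<1/2$, A2 holds.

The kernel $K_1$ is positive (Baxendale, 2005), so $\sigma^2(h)\ge\operatorname{var}_{\eta_1}(h)$. If $f$ is the indicator that $x_n$ lies in a half-space, then $P_{1,n}f$ is continuous and not constant, so the limit in (4) is non-degenerate. The error at time $n$ is thus of exact order $N^{-2^{-n}}$ in probability, in every dimension and for every sequence of observations.

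## 5 Conclusion

Moving the ancestor along the previous trajectory leaves the target of each chain unchanged, but it changes the rate of convergence. With a fixed window the exponent of $N$ is halved at each time step, and exponential forgetting guarantees only a logarithmic time-uniform rate. The limit (4) is informative only when $\log N$ is large compared with $2^n$, whereas (3) holds for all $N$ and $n$.

Our proofs use reversibility throughout, so they do not cover lifted index updates. We have also not identified the limit law when $b$ grows with $N$.

## A Dirichlet form estimates

### A.1 A maximal inequality

The following bound is standard. We recall its proof, which uses the forward–backward martingale method of Lyons and Zheng (1988).

**Lemma 1.** *Let $(Z^i)$ be a stationary reversible Markov chain with kernel $K$, marginal $\nu$ and Dirichlet form $\mathcal D(u):=\frac12\mathbb E[(u(Z^1)-u(Z^0))^2]$. Let $g$ be bounded, with $\nu(gu)^2\le H\mathcal D(u)$ for all bounded $u$. Then, for an absolute constant $C$,*
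$$
\mathbb E\Big[\max_{i\le m}\Big(\sum_{l=1}^ig(Z^l)\Big)^2\Big]\le CmH.
$$

**Proof.** Taking $u=g$ gives $\nu(g^2)\le2H$. For $\lambda>0$, let $v:=(\lambda+\mathrm{Id}-K)^{-1}g$ and $g_\lambda:=v-Kv$. From
$$
\lambda\nu(v^2)+\mathcal D(v)=\nu(gv)\le(H\mathcal D(v))^{1/2}
$$
we get $\mathcal D(v)\le H$ and $\nu((g-g_\lambda)^2)\le\lambda H$. Now
$$
g_\lambda(Z^{l-1})+g_\lambda(Z^l)=[v(Z^l)-Kv(Z^{l-1})]+[v(Z^{l-1})-Kv(Z^l)].
$$
The brackets are forward and backward martingale differences, each with variance at most $2\mathcal D(v)$. Apply Doob's inequality to both and let $\lambda\to0$. This bounds the partial sums of $g(Z^{l-1})+g(Z^l)$. They differ from twice the required sums by $g(Z^0)-g(Z^i)$, and $\mathbb E\max_{1\le i\le m}g(Z^i)^2\le2mH$. ∎

### A.2 Local Poincaré inequalities

Fix $n>1$, ancestors $\mathbf a$, and a function $u(j,x)$ which is bounded in $x$. Let $\bar u_j$ and $\operatorname{var}_j(u)$ be the mean and variance of $u(j,\cdot)$ under $M_n(a^j,\cdot)$. For an interval $A$, put
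$$
e_{j,j'}(u):=\int\Gamma_n(a^j,a^{j'};\mathrm dx,\mathrm dx')[u(j',x')-u(j,x)]^2,
$$
$$
\mathcal D_A(u):=\frac12\sum_{j,j'\in A}\varpi(j'-j)\,e_{j,j'}(u).
$$
Then $\mathcal D_I$ is the Dirichlet form of $K_n^{\mathbf a}$ with respect to $\nu^{\mathbf a}$, and it dominates the sum of the $\mathcal D_A$ over any partition of $I$. Assumption A1 reads
$$
G_{n-1}(a^j)\operatorname{var}_j(u)\le e_{j,j}(u)/\varepsilon_n.\tag{5}
$$

**Lemma 2.** *Under A1,*
$$
c_n(a^j,a^{j'})(\bar u_j-\bar u_{j'})^2\le3\varepsilon_n^{-1}\{e_{j,j}(u)+e_{j,j'}(u)+e_{j',j'}(u)\}.\tag{6}
$$
*If B1 also holds, $\mathbf a=(\xi_{n-1}^j)_{j\le N}$ and $|A|\ge b$, then, with $C$ depending only on $(\varepsilon,q)$,*
$$
\inf_{t\in\mathbb R}\nu^{\mathbf a}\big(1_A(u-t)^2\big)\le C(|A|/b)^2\,\mathcal D_A(u).\tag{7}
$$

**Proof.** Write $\bar u_j-\bar u_{j'}$ as the sum of $\bar u_j-u(j,x)$, $u(j,x)-u(j',x')$ and $u(j',x')-\bar u_{j'}$. Square and integrate against $\Gamma_n(a^j,a^{j'};\cdot)$. By (1), the marginals of this measure are dominated by $\nu^{\mathbf a}(j,\cdot)$ and $\nu^{\mathbf a}(j',\cdot)$. Hence (5) gives (6).

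For (7), let $\Sigma$ be the sum of $(\bar u_j-\bar u_{j'})^2$ over $j,j'\in A$ with $|j-j'|\le b$. By (6), $\Sigma\le Cb\,\mathcal D_A(u)$.

Cut $A$ into consecutive cells with lengths between $b/6$ and $\lceil b/2\rceil$. Points in the same or adjacent cells are within distance $b$. So the squared deviations of the $\bar u_j$ from their cell means sum to at most $C\Sigma/b$, and the squared differences of adjacent cell means sum to at most $C\Sigma/b^2$. There are at most $6|A|/b$ cells. If $t$ is the first cell mean, the Cauchy–Schwarz inequality therefore gives
$$
\sum_{j\in A}(\bar u_j-t)^2\le C|A|^2b^{-3}\Sigma.
$$
Adding the variances, which are bounded by (5), and using $G_{n-1}\le1$ proves (7). ∎

## B Convergence proofs

### B.1 Auxiliary results needed for the error bounds

We compare the error over $m$ iterations at time $p$ with errors over blocks of ancestors at time $p-1$. For a time-uniform result, this comparison must not lose a fixed factor at each step. We achieve this by weighting with
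$$
W_p:=\prod_{t=p_0}^{p-1}\frac{\eta_t^N(G_t)}{\eta_t(G_t)},\qquad p\ge p_0,
$$
for a starting time $p_0$. Let $\mathcal F_p$ be generated by the algorithm up to time $p$, with $\mathcal F_0$ trivial.

**Lemma 3.** *Assume A1, B1 and $b\le\sqrt N$. Let $1\le k\le n$ and $1\le p_0\le\max(1,n-k)$, and suppose that $1/\bar r\le\bar Q_{s,t}1\le\bar r$ for all $s\le t\le n$. Let $g\in\mathcal B(\mathbf E_n)$ satisfy $Q_{n-k,n}g=0$, which for $k=n$ is read as $\eta_n(g)=0$. Then, with $C$ depending only on $(\varepsilon,q,\bar r)$,*
$$
\mathbb E\big[W_n\,\eta_n^N(g)^2\big]^{1/2}\le C\|g\|\sum_{r=1}^k(k-r+1)^2\varphi_r(N).
$$

**Proof.** Take $\|g\|=1$. Put $h_p:=\bar Q_{p,n}g$ and $v_p:=\bar Q_{p,n}1$, so that $|h_p|\le v_p\le\bar r$. For $1\le m\le N$ define
$$
\mathcal N_p(m)^2:=\mathbb E\bigg[W_p\,\frac{\big(\sum_{i\le m}h_p(\xi_p^i)\big)^2}{m\sum_{i\le m}v_p(\xi_p^i)}\bigg].\tag{8}
$$
Since $v_n=1$, the quantity to be bounded is $\mathcal N_n(N)$. The weight $W_p$ is $\mathcal F_{p-1}$-measurable, and the time-$p$ chain is conditionally stationary. Hence any $m$ consecutive indices may be used in (8).

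*Block averages.* Fix $p>p_0$, and let $\nu$ be the invariant probability measure of the time-$p$ chain. We view $h_p$ and $v_p$ as functions of its state $(j,x)$. For any interval $A\subseteq\{1,\dots,N\}$,
$$
W_p\,\nu(1_Ah_p)=\frac{W_{p-1}}N\sum_{j\in A}h_{p-1}(\xi_{p-1}^j),\tag{9}
$$
and likewise for $v_p$. Iterating the same identity, with terminal time $p$ in place of $n$, gives $\mathbb EW_p=\mathbb E\,\eta_{p_0}^N(\bar Q_{p_0,p}1)\le\bar r$.

Let $L_l:=2^{-l}N$, and define $l_1$ by $b\le L_{l_1}<2b$. For $0\le l\le l_1$, let $\mathcal P_l$ be the partition of $\{1,\dots,N\}$ into the intervals $\{j:(s-1)L_l<j\le sL_l\}$. These partitions are nested, and their intervals have length $\lfloor L_l\rfloor$ or $\lceil L_l\rceil$. For $j\in A\in\mathcal P_l$ put
$$
R_l(j):=\sum_{i\in A}h_{p-1}(\xi_{p-1}^i)\Big/\sum_{i\in A}v_{p-1}(\xi_{p-1}^i).
$$
By (9), $R_l$ is the conditional expectation of $h_p/v_p$ given $\mathcal P_l$ under the measure $v_p\nu$, and
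$$
\alpha_l^2:=\mathbb E\big[W_p\,\nu(v_pR_l^2)\big]=\sum_{A\in\mathcal P_l}\frac{|A|}N\,\mathcal N_{p-1}(|A|)^2.\tag{10}
$$

*One time step.* For $l_0\le l_1$, write
$$
h_p=v_pR_{l_0}+\sum_{l=l_0}^{l_1-1}v_p(R_{l+1}-R_l)+(h_p-v_pR_{l_1}).\tag{11}
$$
Let $[u]_m$ be the square root of the right-hand side of (8) with $u$ in place of $h_p$. This is a seminorm in $u$. The Cauchy–Schwarz inequality gives $(\sum v_pR_{l_0})^2\le(\sum v_p)(\sum v_pR_{l_0}^2)$, and hence $[v_pR_{l_0}]_m\le\alpha_{l_0}$.

Suppose that $u$ has zero $\nu$-integral over each interval of $\mathcal P_l$. Then (7) gives $\nu(uw)^2\le C(L_l/b)^2\nu(u^2)\mathcal D(w)$ for all bounded $w$. Lemma 1, applied conditionally on $\mathcal F_{p-1}$, yields
$$
[u]_m\le C\,\frac{L_l}{b\sqrt m}\,\mathbb E[W_p\,\nu(u^2)]^{1/2}.
$$
This applies to the $l$th summand in (11), for which $\mathbb E[W_p\,\nu(u^2)]\le\bar r\alpha_{l+1}^2$. It also applies, with $l=l_1$, to the last term, which is bounded by $2\bar r$. Therefore
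$$
\mathcal N_p(m)\le\alpha_{l_0}+C\sum_{l_0<l\le l_1}\frac{L_l}{b\sqrt m}\,\alpha_l+C\varphi_1(m).\tag{12}
$$

Suppose now that $\mathcal N_{p-1}\le\sum_r\kappa_r\varphi_r$ with all $\kappa_r\ge0$. Given $\delta\in(0,1]$, let $l_0$ be the largest index with $L_{l_0}\ge\max(b,\delta b\sqrt m)$. It exists because $b\sqrt m\le N$. If $l_0<l_1$, then $L_{l_0}<2\delta b\sqrt m$. For $l_0\le l\le l_1$, (10) gives
$$
\alpha_l\le\sum_r\kappa_r\varphi_r(L_l/2)\le2^{(l-l_0)/2}\sum_r(2/\delta)^{2^{-r}}\kappa_r\varphi_{r+1}(m).
$$
The sum in (12) is thus geometric, and
$$
\mathcal N_p\le C\varphi_1+(1+C\delta)\sum_r(2/\delta)^{2^{-r}}\kappa_r\varphi_{r+1}.\tag{13}
$$

*Iteration.* We have $\mathcal N_{n-k+1}\le C\varphi_1$. For $k<n$ this follows from (13), since $\mathcal N_{n-k}=0$. For $k=n$ it follows from A1 and Lemma 1, since $\eta_1(h_1)=0$.

At time $n-k+i$, $i\ge2$, apply (13) with $\delta=i^{-2}$. The term $C\varphi_1$ created at time $n-k+i$ arrives at time $n$ as a multiple of $\varphi_{k-i+1}$. Using $i+t\le i(1+t)$, its coefficient is at most
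$$
C\prod_{t\ge1}\{1+C(i+t)^{-2}\}\{2(i+t)^2\}^{2^{-t}}\le Ci^2.
$$
Setting $r=k-i+1$ gives the claim. ∎

**Proof of Proposition 1.** For Part 1, apply Lemma 3 with $g=f-\eta_n(f)$, $k=n$, $p_0=1$ and $\bar r=\varepsilon^{-n}$. Then use $W_n\ge\varepsilon^n$, and $\varphi_r(N)\le\varphi_n(N)$ for $r\le n$.

For Part 2, note that $Q_{s,t}1=\prod_{p=s}^{t-1}P_{s,p}G_p$. By B1 and B2 we may therefore take $\bar r=\prod_{i\ge0}(1+\Lambda\rho^i/\varepsilon)$ for all times. Put
$$
x:=\log(N/b^2),\qquad\beta:=b^{-1}(1+x)^{-\vartheta}\le1.
$$
Set $P_{p,n}f:=\eta_n(f)$ for $p\le0$. For $k\ge1$, let $U_{n,k}:=\eta_n^N(f-P_{n-k,n}f)$, and let $W_{n,k}$ be the weight $W_n$ with $p_0=\max(1,n-k)$. Since $\eta_n(f)$ is an average of values of $P_{n-k,n}f$,
$$
\big|[\eta_n^N-\eta_n](f)-U_{n,k}\big|\le\Lambda\rho^k.\tag{14}
$$

We have $U_{n,k}=\sum_{s=1}^{k\wedge n}\eta_n^N(g_s)$ with $g_s:=P_{n-s+1,n}f-P_{n-s,n}f$. These functions satisfy $\|g_s\|\le\Lambda\rho^{s-1}$ and $Q_{n-s,n}g_s=0$. By Lemma 3,
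$$
\begin{aligned}
\mathbb E[W_{n,k}U_{n,k}^2]^{1/2}
&\le C\sum_{s\ge1}\rho^s\sum_{r\le s}(s-r+1)^2\varphi_r(N)\\
&\le\frac Cb\sum_{r\ge1}2^{-r\vartheta}e^{-2^{-r}x}\le C\beta.
\end{aligned}\tag{15}
$$
The last step is clear for $x\le1$. For $x>1$ it holds because $\sum_{r\in\mathbb Z}(2^{-r}x)^\vartheta e^{-2^{-r}x}$ is bounded in $x$.

It remains to remove the weight. Given $z\in(0,1)$, take the least $k\ge1$ with $\Lambda\rho^k\le z/2$. As $W_{n,k}\ge\varepsilon^k$, (14), (15) and Markov's inequality give
$$
\mathbb P\big(|[\eta_n^N-\eta_n](f)|>z\big)\le Cz^{-C}\beta^2,\tag{16}
$$
uniformly in $n$ and $f\in\mathcal B_1^\star(\mathbf E_n)$.

Now take the least $k\ge1$ with $\rho^k\le\beta$, so that $k\le C\{1+\log(1/\beta)\}$. If $W_{n,k}<1/2$, then one of its at most $k$ factors is below $1-1/(2k)$. Applying (16) to the potentials with $z=\varepsilon/(2k)$ gives
$$
\mathbb P(W_{n,k}<1/2)\le Ck^C\beta^2\le C\beta.
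$$
Consequently,
$$
\mathbb E\big|[\eta_n^N-\eta_n](f)\big|\le\Lambda\beta+\mathbb E[2W_{n,k}U_{n,k}^2]^{1/2}+2\,\mathbb P(W_{n,k}<1/2)\le C\beta.\qquad∎
$$

### B.2 The lower bound

**Proof of Proposition 3.** The assumptions hold with $\varepsilon=1$ and $\Lambda=2$, and $\eta_n(f_n)=0$.

Let $\mathcal W$ be generated by the initial indices and all proposed index increments. The index paths $J_2,\dots,J_n$ are $\mathcal W$-measurable. They are independent, stationary, reversible walks on $\{1,\dots,N\}$.

Let $K$ be the kernel of such a walk and $\iota(j):=j$. The drift $K\iota-\iota$ satisfies the hypothesis of Lemma 1 with $H=\mathcal D(\iota)\le b^2$. Doob's inequality controls the martingale part of the walk. Hence the maximal displacement over $m$ steps has mean at most $Cb\sqrt m$, for an absolute constant $C$.

Fix $r\le n$ and put $p:=n-r+1$. Let $I_n:=\{1,\dots,N\}$, and let $I_{t-1}$ be the smallest interval containing $\{J_t^i:i\in I_t\}$. Since $I_t$ is independent of $J_t$, we have $\mathbb E|I_{t-1}|\le Cb\,(\mathbb E|I_t|)^{1/2}$. Iteration gives
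$$
\mathbb E|I_p|\le C^2\varphi_r(N)^{-2}.\tag{17}
$$

Let $\zeta^j$ be the last coordinate of $\xi_p^j$, and let $w_j$ be the proportion of time-$n$ particles which descend from $\xi_p^j$. The weights $w_j$ are $\mathcal W$-measurable and supported in $I_p$, so $\sum_jw_j^2\ge1/|I_p|$. Moreover,
$$
\mathbb E[\eta_n^N(f_n)\mid\mathcal W,\mathcal F_p]=\rho^{r-1}S,\qquad S:=\sum_jw_j\zeta^j.
$$

Given $\mathcal W$ and $\mathcal F_{p-1}$, the $\zeta^j$ are independent signs with variance at least $1-\rho^2$, except for repetitions caused by proposals outside $\{1,\dots,N\}$. Merging repeated terms only increases $\sum_jw_j^2$. Under this conditional law, put $\bar S:=S-\mathbb ES$. Hölder's inequality gives
$$
2\,\mathbb E|S|\ge\mathbb E|\bar S|\ge\frac{(\mathbb E\bar S^2)^{3/2}}{(\mathbb E\bar S^4)^{1/2}}\ge c\,|I_p|^{-1/2}.
$$
Taking expectations, Jensen's inequality and (17) prove the first bound. For the second, take $r=\lceil\log_2\{2+\log(N/b^2)\}\rceil$, so that $\varphi_r(N)\ge1/(eb)$. ∎

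### B.3 Auxiliary results needed for the limit theorem

Throughout this subsection $b$ is fixed and A1 and A2 hold. Constants may depend on the model, the time index and the test function. We write $\theta$ for the shift on two-sided sequences.

We use two known results for a stationary, ergodic, reversible Markov chain $(\omega^i)$.

* If a bounded function $g$ satisfies the hypothesis of Lemma 1, then its partial sums satisfy the functional central limit theorem (Kipnis and Varadhan, 1986).
* Let $\chi$ be bounded and antisymmetric. Then the conditional law, given $\omega^0$, of $t\mapsto m^{-1/2}\sum_{1\le i\le mt}\chi(\omega^{i-1},\omega^i)$ converges weakly, in probability, to that of a Brownian motion with variance
$$
D=\inf_u\mathbb E\big[(\chi(\omega^0,\omega^1)+u(\omega^1)-u(\omega^0))^2\big],\tag{18}
$$
where $u$ ranges over bounded functions (Kipnis and Varadhan, 1986; De Masi et al., 1989).

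We also use an argument of Eagleson (1976). If $\mathbf P$ is ergodic for $\theta$ and $\varrho$ is a probability density with respect to $\mathbf P$, the mean ergodic theorem gives
$$
\frac1k\sum_{i=1}^k\varrho\circ\theta^{-i}\to1\quad\text{in }L^1(\mathbf P).\tag{19}
$$
Consequently, if one shift changes a sequence of random functions by amounts which tend uniformly to zero, then that sequence has the same weak limits under $\mathbf P$ and $\varrho\mathbf P$.

**Lemma 4.** *Each $X_n$ is stationary and ergodic, with marginal $\eta_n$. For $n>1$ there is $D_n\in(0,\infty)$ such that the conditional law of $(J^{\lfloor mt\rfloor}/\sqrt{D_nm})_{t\in\mathbb R}$ given $\mathbf a$ converges weakly, in probability, to that of a two-sided standard Brownian motion.*

**Proof.** The case $n=1$ follows from A1. Assume the claim at time $n-1$, and write $\mathbb E_{n-1}$ for expectation under $\mathbf P_{n-1}$.

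Attach independent uniform labels to the sites of $\mathbf a$. The dynamics ignore them, and they preserve ergodicity. Let $\omega^i:=(\theta^{J^i}\mathbf a,Y^i)$ be the environment seen from the walk. Because of the labels, $J^1$ is an antisymmetric function of $(\omega^0,\omega^1)$.

By (1), (2), the symmetry of $\varpi$ and the shift invariance of $\mathbf P_{n-1}$, the law of $(\omega^0,\omega^1)$ is symmetric. So $(\omega^i)$ is a stationary reversible chain. As $X_n^i$ is a fixed function of $\omega^i$, the process $X_n$ is stationary. Its marginal is $\eta_n$ by (2).

For bounded $u$ and $t\in\{0,1\}$, put $U(j,x):=tj+u(\theta^j\mathbf a,x)$. Then
$$
\mathbb E\big[(U(J^1,Y^1)-U(0,Y^0))^2\big]=\frac1{\eta_{n-1}(G_{n-1})}\sum_s\varpi(s)\,\mathbb E_{n-1}e_{0,s}(U),
$$
and $\mathbb E_{n-1}e_{1,1}(U)=\mathbb E_{n-1}e_{0,0}(U)$. Hence (6), A2 and the Cauchy–Schwarz inequality give
$$
\mathbb E_{n-1}e_{0,0}(U)+\big(\mathbb E_{n-1}|\bar U_1-\bar U_0|\big)^2\le C\,\mathbb E\big[(U(J^1,Y^1)-U(0,Y^0))^2\big].\tag{20}
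$$

Take $t=0$ and let $u$ be harmonic, so that the right-hand side vanishes. By (5), $u$ is almost surely a function of $\mathbf a$ alone. By (20), that function is shift invariant, hence constant. So $(\omega^i)$ is ergodic, and so is $X_n$.

For $t=1$ we have $\mathbb E_{n-1}[\bar U_1-\bar U_0]=1$. Thus (18) and (20) give $D_n\ge1/C$. The invariance principle above applies to both halves of the walk, which are conditionally independent given $\omega^0$. ∎

We next describe the limit process. For a bounded, compactly supported function $\phi$ on $\mathbb R$, let $\mathcal L_p\phi$ be the density of the image of $\phi(s)\,\mathrm ds$ under $B_p$. It is dominated by a multiple of the local time of $B_p$ over a bounded time interval. Hence $\mathcal L_p$ is a positive linear map which preserves the class of bounded, compactly supported functions. In particular, $\ell_n=\mathcal L_2\cdots\mathcal L_n1_{[0,1]}$ belongs to this class.

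With the convention $1_{[0,t]}:=-1_{[t,0]}$ for $t<0$, define
$$
\Delta_n(t):=\int\mathcal L_2\cdots\mathcal L_n1_{[0,t]}\,\mathrm dB_1.
$$
Then $\Delta_1=B_1$, and $\Delta_n(1)$ has the law of $\sqrt{V_n}\,Z$.

**Lemma 5.** *Let $h\in\mathcal B(\mathbf E_n)$ with $\eta_n(h)=0$. As $m\to\infty$ through the reals, the process*
$$
S_m(t):=\sqrt{\psi_n(m)}\int_0^th(X_n^{\lfloor ms\rfloor})\,\mathrm ds,\qquad t\in\mathbb R,
$$
*converges in law, for the topology of locally uniform convergence, to a continuous process with the finite-dimensional distributions of $\sigma(\bar Q_{1,n}h)\,\Delta_n$.*

**Proof.** For $n=1$ this is the functional central limit theorem, extended to negative times by stationarity. Assume the claim at time $n-1$. Put
$$
\lambda:=\sqrt{D_nm},\qquad\psi:=\psi_n(m)=\psi_{n-1}(\lambda),
$$
$$
\tilde h_j:=\bar Q_{n-1,n}h(a^j),\qquad\tilde G_j:=\bar Q_{n-1,n}1(a^j),\qquad\Psi_m(y):=\sqrt\psi\int_0^y\tilde h_{\lfloor\lambda s\rfloor}\,\mathrm ds.
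$$
One shift of $\mathbf a$ changes $\Psi_m$ by at most $C\sqrt\psi/\lambda$, which tends to zero. So the induction hypothesis remains valid under (2). Together with Lemma 4, it gives
$$
\big(\Psi_m,\;J^{\lfloor m\,\cdot\rfloor}/\lambda\big)\to_{\mathrm d}(\Psi,B_n).\tag{21}
$$
Here $\Psi$ is continuous, is independent of $B_n$, and has the finite-dimensional distributions of $\sigma(\bar Q_{1,n}h)\Delta_{n-1}$.

*Block approximation.* Fix $\delta>0$. Partition $\mathbb Z$ into intervals of length $L:=\lceil\delta\lambda\rceil$, with an independent uniform offset. Let $A(j)$ be the interval containing $j$. Define
$$
h_A:=\frac{\sum_{j\in A}\tilde h_j}{\sum_{j\in A}\tilde G_j},\qquad S_m^\delta(t):=\sqrt\psi\int_0^th_{A(J^{\lfloor ms\rfloor})}\,\mathrm ds.
$$
We claim that, for all $t_0,z>0$,
$$
\lim_{\delta\to0}\limsup_{m\to\infty}\mathbb P\Big(\sup_{|t|\le t_0}|S_m(t)-S_m^\delta(t)|>z\Big)=0.\tag{22}
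$$

Fix $\kappa>0$ and put $\tau:=\kappa\lambda/\sqrt\psi$. Call $A$ *good* if $|\sum_{i\in A,\,i\le j}\tilde h_i|\le\tau$ for all $j\in A$. Let
$$
g(j,x):=1\{A(j)\text{ is good}\}\,\big(h(a^j,x)-h_{A(j)}\big).
$$
Include the partition in the environment. The chain $(\omega^i)$ is then still stationary and reversible, and (20) holds with the same constant. Moreover, $g(J^i,Y^i)$ is a bounded function of $\omega^i$.

Let $u$ be a bounded function of the environment, and define $U$ as in (20) with $t=0$. On a good interval $A$,
$$
\sum_{j\in A}\tilde G_j\int M_n(a^j,\mathrm dx)\,g(j,x)U(j,x)=\sum_{j\in A}\tilde G_j\operatorname{cov}_j(h,U)+\sum_{j\in A}(\tilde h_j-\tilde G_jh_A)\,\bar U_j,
$$
where $\operatorname{cov}_j$ is the covariance under $M_n(a^j,\cdot)$. The coefficients $\tilde h_j-\tilde G_jh_A$ sum to zero, and their partial sums are at most $2\tau$ in absolute value. By (5) and summation by parts, the display is bounded in absolute value by
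$$
\sum_{j\in A}\big\{C\,e_{j,j}(U)^{1/2}+2\tau\,|\bar U_{j+1}-\bar U_j|\big\}.
$$
On any other interval, its left-hand side vanishes.

By shift invariance, $\mathbb E_{n-1}[L^{-1}\sum_{j\in A(0)}\phi\circ\theta^j]=\mathbb E_{n-1}\phi$ for every integrable function $\phi$ of the sequence and the partition. Apply this to both sides of the last bound and use (20). With $\mathcal D$ the Dirichlet form of $(\omega^i)$, we obtain
$$
\big|\mathbb E[g(0,Y^0)\,u(\omega^0)]\big|\le C(1+\tau)\,\mathcal D(u)^{1/2}.
$$
Lemma 1 now gives
$$
\mathbb E\Big[\sup_{|t|\le t_0}\Big|\sqrt\psi\int_0^tg(J^{\lfloor ms\rfloor},Y^{\lfloor ms\rfloor})\,\mathrm ds\Big|^2\Big]^{1/2}\le C\sqrt{\psi/m}\,(1+\tau)\le C\big(\sqrt{\psi/m}+\kappa\big),
$$
where $C$ does not depend on $m$, $\delta$ or $\kappa$. Note that $\psi/m\to0$.

The process inside the supremum equals $S_m-S_m^\delta$ unless the walk visits an interval which is not good. Such a visit requires $\Psi_m$ to oscillate by more than $\kappa$ over a distance $L/\lambda$, within that distance of the rescaled range of the walk. By the tightness in (21), the probability of this tends to zero as $m\to\infty$ and then $\delta\to0$. Letting $\kappa\to0$ proves (22).

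*Identification of the limit.* By the ergodic theorem, $\lambda^{-1}\sum_{j\in A}\tilde G_j\to\delta$, uniformly over the intervals within any fixed multiple of $\lambda$ of the origin. Let $\Psi^\delta$ be the linear interpolation of $\Psi$ on a grid of mesh $\delta$ with an independent uniform offset. Since $B_n$ spends zero time on the grid, (21) implies that $S_m^\delta$ converges in law, locally uniformly, to
$$
S^\delta(t):=\int_0^t(\Psi^\delta)'(B_n(s))\,\mathrm ds.
$$
Together with (22), this shows that $(S_m)$ is tight.

Let $\Pi_\delta$ replace a function by its averages over the grid cells. Given $B_n$ and the grid, $S^\delta(t)$ is a finite linear combination of increments of $\Psi$. The process $S^\delta$ therefore has the finite-dimensional distributions of
$$
t\mapsto\sigma(\bar Q_{1,n}h)\int\mathcal L_2\cdots\mathcal L_{n-1}\Pi_\delta\mathcal L_n1_{[0,t]}\,\mathrm dB_1.
$$
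Up to sign, $\mathcal L_n1_{[0,t]}$ is a Brownian local time, so it is continuous with compact support. As $\delta\to0$, its cell averages converge to it uniformly, and their supports stay in a fixed compact set. By positivity, the maps $\mathcal L_p$ preserve this kind of convergence. So the integrand converges in $L^2(\mathbb R)$, almost surely, to that of $\Delta_n(t)$. By (22) and Billingsley (1999, Theorem 3.2), the finite-dimensional distributions of $S_m$ converge as claimed. ∎

The last lemma connects the stationary version with the algorithm.

**Lemma 6.** *For each $n$ there is a probability density $\varrho_n$ with respect to $\mathbf P_n$, not depending on $N$, with the following property. The total variation distance between the law of $(\xi_n^i)_{1\le i\le N}$ and the law of $(X_n^i)_{1\le i\le N}$ under $\varrho_n\mathbf P_n$ tends to zero as $N\to\infty$.*

**Proof.** At time 1 the two laws coincide for $\varrho_1:=(\mathrm dM_1'/\mathrm d\eta_1)(X_1^{1-N_0})$.

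Assume the claim at time $n-1$. We may then take the ancestors to be the entries $1,\dots,N$ of a sequence $\mathbf a\sim\varrho_{n-1}\mathbf P_{n-1}$. Relative to the uniform law, the initial index $j$ has density $F_{n-1}(a^j)/\eta_{n-1}^N(F_{n-1})$. By the ergodic theorem, replacing the denominator by $\eta_{n-1}(F_{n-1})$ changes the joint law by $o(1)$ in total variation. By (19), the law of the initial environment $(\theta^j\mathbf a,x)$ therefore converges in total variation to
$$
\frac{F_{n-1}(a^0)}{\eta_{n-1}(F_{n-1})}\,\mathbf P_{n-1}(\mathrm d\mathbf a)\,M_n'(a^0,\mathrm dx).
$$
This measure has a density $\varrho(a^0,x)$ with respect to the law of $(\mathbf a,Y^0)$ in Section 2.4.

Run the chain on the whole sequence $\mathbf a$. By Lemma 4 and absolute continuity, its maximal displacement over $N+N_0$ iterations is $O_{\mathbb P}(\sqrt N)$. With probability tending to one, the initial index is further than $N^{2/3}$ from both $1$ and $N$. So, with probability tending to one, this chain coincides with the chain restricted to $\{1,\dots,N\}$. The claim follows with $\varrho_n:=\varrho(X_n^{1-N_0})$. ∎

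**Proof of Proposition 2.** The statement about $D_p$ is contained in Lemma 4.

Apply Lemma 5 to $h=\bar f$ at $t=1$. It shows that $\sqrt{\psi_n(N)}\,N^{-1}\sum_{i=1}^N\bar f(X_n^i)$ converges under $\mathbf P_n$ to the limit in (4). One shift changes this variable by at most $2\|\bar f\|\sqrt{\psi_n(N)}/N$. By (19), it has the same limit under $\varrho_n\mathbf P_n$, and Lemma 6 gives (4). The same argument at time 1 gives the usual central limit theorem.

Finally,
$$
\frac{\gamma_n^N(f)}{\gamma_n(1)}=\eta_n^N(f)\prod_{p<n}\frac{\eta_p^N(G_p)}{\eta_p(G_p)}.
$$
By the result at the earlier times, the product is $1+O_{\mathbb P}(N^{-2^{1-n}})$. This error is negligible compared with $N^{-2^{-n}}$, so the unnormalised estimator has the same limit. ∎
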